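# Learning Sparse Polynomials of Arbitrary Degree from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a real polynomial with $s$ monomials, degree $\Delta$ and $d$ variables from its exact values at Gaussian points. Andoni, Panigrahy, Valiant and Zhang gave an algorithm which is polynomial in $d$ and $s$, but not in $\Delta$. We address whether the dependence on the degree can be made polynomial, and at what price. Our main result is an algorithm which recovers every such polynomial exactly in time $\mathrm{poly}(d,\Delta)\cdot 2^{\mathrm{poly}(s)}$, with no assumption on its exponents or coefficients. It grows a basis of monomials one at a time, in the manner of the Basis Learner of Livni, Shalev-Shwartz and Shamir. We also show that a statistical query algorithm which is polynomial in $d$ and $\Delta$ must pay a factor $2^{s^{\Omega(1)}}$, even with noiseless labels and unrestricted queries. In particular, no such algorithm is polynomial in all three parameters.

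## 1 Introduction

A polynomial with few monomials has a short description, however large its degree. If we may choose the points at which it is evaluated, it can be recovered in time polynomial in the dimension $d$, the degree $\Delta$ and the sparsity $s$ [3]. In learning, however, the points are random. The obvious approach is then to treat every monomial as a feature, which takes $\binom{d+\Delta}{\Delta}$ features.

Andoni et al. [1] improved on this considerably. For Gaussian or uniform inputs, they learn sparse polynomials in time $\mathrm{poly}(d,s)\cdot C_\Delta$, where $C_\Delta$ depends only on the degree and is at least exponential in it. Their algorithm estimates correlations with orthogonal polynomials, and such estimates have exponentially large variance at high degree. This leaves open whether a polynomial dependence on the degree is possible.

For Gaussian inputs, we give an algorithm with the following properties:

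- It runs in time $\mathrm{poly}(d,\Delta)\cdot 2^{\mathrm{poly}(s)}$, where both polynomials have absolute constant degree. Thus it takes polynomial time for up to $(\log d)^{c}$ monomials, for some constant $c>0$.
- It recovers the polynomial exactly. The coefficients may be any real numbers, and the running time does not depend on them. A monomial is found even if it is exponentially smaller than the others on all the examples.
- It does not restrict the degrees of individual variables, or the way in which monomials overlap.

We complement it with a lower bound. In the statistical query model, the factor $2^{\mathrm{poly}(s)}$ cannot be replaced by $2^{s^{o(1)}}$, even with exact labels.

Our outer loop resembles the Basis Learner [10], which builds on [11]. The Basis Learner identifies a polynomial with its vector of values on a sample, and grows a small basis of such vectors incrementally. The next element is selected by looking at what remains of the labels after the current span has been removed. In [10], this serves to drive the training error to zero. We use a similar step for identification. Removing the span of the known monomials always exposes an unknown one. In our inner loop, removing a suitable polynomial in the known variables always exposes a new variable.

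Section 2 fixes notation and bounds the cancellation in a sparse polynomial. Section 3 derives and analyzes the algorithm. Section 4 proves the lower bound, and Section 5 compares the results with other approaches.

## 2 Preliminaries

We receive independent examples $(x,f(x))$, where $x\sim N(0,I_d)$ and $f=\sum_a c_ax^a$ has at most $s\ge2$ terms and total degree at most $\Delta$. The learner knows $s$ and $\Delta$. Arithmetic, comparison, rounding, $\log$ and $\exp$ on real numbers have unit cost. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant which may change between occurrences. To *guess* means to choose uniformly at random from a finite set.

We also use Laurent polynomials, whose exponents lie in $\mathbb Z^d$. For a nonzero Laurent polynomial $g$, let $M_g(x)$ be the largest absolute value of a term of $g$ at $x$.

Let $z_j=\log|x_j|-\mathbb E\log|x_j|$. The logarithm of the absolute value of a term $\tau$ with exponent $v$ is an affine function $\ell_\tau(z)=\langle v,z\rangle+c$. For such functions we write $\|\ell\|^2=\|v\|^2+c^2$.

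Each $z_j$ is log-concave with variance $\pi^2/8\in[1,2]$. Linear combinations of the $z_j$ are therefore log-concave, and a log-concave density on the line with variance one is bounded by one [12]. Together with Chebyshev's inequality, this gives for $v\neq0$
$$\Pr[\langle v,z\rangle\in I]\le \frac{|I|}{\|v\|}\ \text{ for every interval } I,\qquad \Pr\big[|\langle v,z\rangle|>t\|v\|\big]\le \frac{2}{t^2}.\tag{1}$$
If $\Pr[|\ell|\le t]\ge\beta$, the first bound gives $\|v\|\le2t/\beta$, and the second gives $|c|\le t+2\|v\|/\sqrt\beta$. Hence
$$\Pr[|\ell|\le t]\ge\beta\quad\Longrightarrow\quad\|\ell\|\le 7t/\beta^2.\tag{2}$$

The terms of a sparse polynomial can cancel heavily, as they do in a Chebyshev polynomial. The next lemma, in the spirit of the Turán–Nazarov inequality [13], bounds this effect independently of the degree. We call $|\log M_g-\log|g||$ the *cancellation* of $g$.

**Lemma 1.** *Let $g\ne0$ be a Laurent polynomial with at most $S$ terms. Suppose that the coordinates of $x$ are independent, each with density at most $1/|t|$ at $t$. Then the cancellation of $g$ has $L^4$ norm at most $CS^2$.*

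*Proof.* Clearly $|g|\le SM_g$. For the other direction, suppose that $g$ has at least two terms. Choose a variable $x_j$ whose smallest and largest exponents in $g$ are $k$ and $k+D$, with $D\ge1$. Put
$$g_+=(x_j\partial_jg-kg)/D,\qquad g_-=g-g_+.$$
Both are nonzero and have fewer terms than $g$, and $M_g\le M_{g_+}+M_{g_-}$. We claim that for $\lambda>8$,
$$\Pr[|g_+|>\lambda|g|]\le48S/\lambda .$$

Fix the other variables and write $t=x_j$. Almost surely, $p(t)=t^{-k}g$ is a nonzero polynomial of degree at most $D$, with at most $S$ terms. The event in question is $|tp'|>\lambda D|p|$. By Descartes' rule of signs, the roots of $p$ and of $tp'\pm\lambda Dp$ cut $(0,\infty)$ into at most $3S$ intervals. On each of them the event holds everywhere or nowhere. Where it holds, $\log|p|$ is monotone in $\log t$, with slope at least $\lambda D$ in absolute value.

Suppose that such an interval contains $[t,(1+\theta)t]$, with $\theta\le1$. At one endpoint of this segment, $|p|$ exceeds its maximum on the opposite half by a factor of at least $e^{\lambda D\theta/4}$. By the extremal property of Chebyshev polynomials, the factor is at most $T_D(3)\le6^D$. So $\theta\le8/\lambda$, and the interval has probability at most $8/\lambda$. Treating negative $t$ in the same way proves the claim.

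Now split $g_+$ and $g_-$ recursively. The recursion has depth less than $S$, and fewer than $2^S$ splits. Hence $M_g\le(2\lambda+2)^{S}|g|$, except with probability $48S2^S/\lambda$. Integrating this tail proves the lemma. ∎

The Gaussian density satisfies the hypothesis. Throughout Section 3, $B=Cs^2$ is the bound of Lemma 1 for $S=2s$.

## 3 The Learner: Algorithm and Analysis

We first derive the algorithm, proving what is needed about each step as we go. We then assemble the steps into the main theorem.

### 3.1 The Algorithm

We maintain a set $A$ of exponents of $f$, which is initially empty. A new exponent is found in three steps. We expose its term, we locate its exponent up to distance $\mathrm{poly}(s)$, and we find the variables in which this estimate is wrong. Each step needs to succeed only with probability $2^{-\mathrm{poly}(s)}$, since the final answer can be checked.

#### 3.1.1 Exposing a New Term

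Let $r=|A|$, and draw $r$ examples. Almost surely, the value vectors of the monomials in $A$ form a basis of $\mathbb R^r$. So a unique polynomial $p$ in their span interpolates the labels. The residual $g=f-p$ has at most $s$ terms, and we can evaluate it on fresh examples.

The coefficients of $p$ may be far from those of $f$. Nevertheless, the errors cannot hide all the unknown terms. Let $\alpha=1/(4s^2)$, and call a term $\tau$ of $g$ *exposed* if
$$\Pr\big[|\tau(x)|\ge e^{-3sB}M_g(x)\big]\ge\alpha.$$

**Lemma 2.** *Suppose that $A$ is a proper subset of the exponents of $f$. With probability at least $1/(4s)$, the residual $g$ has an exposed term whose exponent is not in $A$.*

*Proof.* Let $u$ be the sum of the terms of $f$ outside $A$. These are also terms of $g$. Let $x^1,\dots,x^r$ be the interpolation points, and let $x^0$ be a fresh point. Almost surely there is a vector $\lambda$, unique up to scale and with no zero entry, such that $\sum_{i=0}^r\lambda_i(x^i)^a=0$ for all $a\in A$. Since $g-u$ is in the span of these monomials, and $g$ vanishes at $x^1,\dots,x^r$,
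$$\lambda_0g(x^0)=\sum_{i=0}^r\lambda_iu(x^i).$$
The $r+1\le s$ points are exchangeable. So with probability at least $1/s$, the quantity $|\lambda_i|M_u(x^i)$ is largest at $i=0$, and then $|g(x^0)|\le s^2M_u(x^0)$.

By Lemma 1, applied conditionally on the interpolation points, $M_g(x^0)\le e^{2sB}|g(x^0)|$ except with probability $1/(2s)$. Thus $M_g(x^0)\le e^{3sB}M_u(x^0)$ with probability at least $1/(2s)$. With probability at least $1/(4s)$ over the interpolation points, this event has conditional probability at least $1/(4s)$. One term of $u$ accounts for a $1/s$ fraction of it. ∎

#### 3.1.2 Locating Its Exponent

Let $\ell_1,\ell_2,\dots$ be the affine functions of the terms of $g$, and let $F=\max_i\ell_i$. We observe $Y=\log|g|$, and $\|Y-F\|_{L^4}\le B$. So we face a max-affine regression problem whose noise does not grow with the degree. We solve it by a spectral step followed by a search, as in [7], but repeated over many scales.

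**Lemma 3.** *There is $R=\mathrm{poly}(s)$ for which the following holds. Fix an exposed term of $g$. In time $\mathrm{poly}(d,\Delta)2^{\mathrm{poly}(s)}$, and with probability at least $1/\mathrm{poly}(s)$, we can find $\gamma>0$ and $b\in\mathbb Z^d$ such that $h=g/(\gamma x^b)$ and its corresponding term $\tau$ satisfy*
$$\|\ell_\tau\|\le R,\qquad\Pr[|h|\le e^R]\ge\alpha/2.\tag{3}$$

*Proof.* Let the exposed term be the first, and put $\beta=\alpha/s$. For some $\ell_*$ among the $\ell_i$, we have $F=\ell_*\le\ell_1+3sB$ with probability at least $\beta$. By (2), $\|\ell_1-\ell_*\|\le\mathrm{poly}(s)$. So it suffices to approximate $\ell_*$.

We maintain a radius $\rho$ and a list of at most $s$ affine functions, one of which is within $\rho$ of $\ell_*$. Initially the list holds the constant function $Y(x^0)$, for one example $x^0$. With probability at least $\beta/2$, this is valid for $\rho=C(\Delta+B)/\beta$. Let $\kappa=Cs^2/\beta^3$. We show how to halve $\rho$ as long as $\rho\ge CB\kappa^2/\beta^2$.

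*The spectral step.* We perform this step for every list member, and analyze it for a member $\hat\ell$ within $\rho$ of $\ell_*$. Let $v$ be the slope of $\ell_*-\hat\ell$. Put $\rho_1=2\rho/\sqrt\beta$ and $\varphi(t)=t+\sqrt{t^2+\rho_1^2}$. This function is convex, increasing and $2$-Lipschitz, and $\varphi''\ge1/(3\rho_1)$ on $[-\rho_1,\rho_1]$.

Let $H$ be the Hessian at zero of $u\mapsto\mathbb E\,\varphi((F-\hat\ell)(z+u))$. This function depends on at most $s$ linear forms in $u$, so $H$ has rank at most $s$. The function $\varphi\circ(F-\hat\ell)$ is convex, so its second differences are nonnegative. We apply Fatou's lemma to them on the event $\{F=\ell_*,\ |\ell_*-\hat\ell|\le\rho_1\}$, which has probability at least $\beta/2$. This gives, for every $w$,
$$w^\top Hw\ge\frac{\beta^2}{12\rho}\langle v,w\rangle^2.$$

The density of $\log|x_j|$ is proportional to $\exp(t-e^{2t}/2)$. Differentiating the density shows that
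$$H=\mathbb E\big[\varphi(F-\hat\ell)\,\Xi\big],\qquad\Xi_{jk}=(x_j^2-1)(x_k^2-1)-2x_j^2\,\mathbf 1[j=k].$$
By independence, $\|w^\top\Xi w\|_{L^2}\le C$ for unit $w$. So replacing $F$ by $Y$ changes this matrix by at most $CB$ in operator norm.

Moreover, $F-\hat\ell$ has $L^4$ norm $\mathrm{poly}(s,\Delta)$. Indeed, it is a maximum of $s$ affine functions with slopes of that size, and its absolute value is at most $\rho_1$ with probability at least $\beta/2$. Hence $\mathrm{poly}(d,\Delta,s)$ examples give an empirical matrix $\hat H$ with $\|\hat H-H\|\le CB$.

Let $E$ be the span of the top $\min(s,d)$ eigenvectors of $\hat H$. For unit $w\perp E$ we have $w^\top Hw\le CB$. Therefore
$$\mathrm{dist}(v,E)^2\le CB\rho/\beta^2\le(\rho/\kappa)^2.$$
Add to $\hat\ell$ each point of a $(\rho/\kappa)$-net of the ball of radius $\rho$ in $E\times\mathbb R$. This gives $2^{\mathrm{poly}(s)}$ candidates, one of which is within $2\rho/\kappa$ of $\ell_*$.

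*The pruning step.* Let $t=16\rho/(\kappa\beta)$. For each candidate $\ell$, estimate $\Pr[|Y-\ell|\le t]$ to within $\beta/8$, and accept $\ell$ if the estimate is at least $5\beta/8$. For the good candidate, $\mathbb E(|Y-F|+|\ell_*-\ell|)\le4\rho/\kappa$. By Markov's inequality its probability is at least $3\beta/4$, so it is accepted.

Conversely, an accepted $\ell$ satisfies $\Pr[|F-\ell|\le2t]\ge\beta/4$. So $\Pr[|\ell_i-\ell|\le2t]\ge\beta/(4s)$ for some $i$, and (2) gives $\|\ell_i-\ell\|\le\rho/8$. Keep a maximal family of accepted candidates with pairwise distances above $\rho/4$. It has at most $s$ members, and one of them is within $\rho/2$ of $\ell_*$.

There are $O(\log(s\Delta))$ rounds, so we can make all the estimates accurate with probability at least $1/2$. At the end we guess the right member $\hat\ell$, which is within $\mathrm{poly}(s)$ of $\ell_1$. We round its slope to $b\in\mathbb Z^d$, which at most doubles the distance to any integer vector. We choose $\gamma$ so that $\log|\gamma x^b|=\langle b,z\rangle+\hat\ell(0)$.

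Then $\|\ell_\tau\|\le\mathrm{poly}(s)$. Also $|h|\le se^{3sB}|\tau|$ with probability at least $\alpha$. Together with (1), this gives (3). ∎

#### 3.1.3 Exposing a New Variable

The exponent of $\tau$ is an integer vector of norm at most $R$, so it involves at most $R^2$ variables. Given a set of $\mathrm{poly}(s)$ variables which contains them, we could guess it. We build such a set $K$ one variable at a time, again by passing to a residual.

Let $x^{(j)}$ denote $x$ with its $j$-th coordinate resampled. We say that $j$ is *$P$-influential* for a Laurent polynomial $h'$ if
$$\Pr\big[\,|h'(x)|\le3\ \text{ and }\ |h'(x^{(j)})-h'(x)|>1/P\,\big]>1/P.$$

**Lemma 4.** *Suppose that $h$ and $\tau$ satisfy (3). There is a set $V$ of $\mathrm{poly}(s)$ variables, containing those of $\tau$, with the following property. Suppose that $K\subseteq V$ misses a variable of $\tau$. Then some $j\in V\setminus K$ is $P$-influential for $(h-\tilde q)/\mu$, where $P=\mathrm{poly}(s)$, $\mu>0$, and $\tilde q$ is a Laurent polynomial in $x_K$ with at most $s$ terms. The pair $(\tilde q,\mu)$ belongs to an explicit set of size $2^{\mathrm{poly}(s)}$, which depends only on $s$ and $K$.*

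*Proof.* Set
$$N=\lceil C(R+B)/\alpha\rceil,\qquad\delta=\alpha/(4N),\qquad R'=CsB/\delta^2.$$
Call a term of $h$ *near* if its exponent has norm at most $R'$, and *far* otherwise. Write $h=h_{\rm near}+h_{\rm far}$. Let $V$ be the set of variables of the near terms. Then $|V|\le sR'^2$, and $\tau$ is near. Take $P=CsR'^2/\delta$.

Let $\mathcal Q$ be the span of the monomials obtained from the near terms by deleting the variables outside $K$. For $q\in\mathcal Q$, the residual $h-q$ has at most $2s$ terms. These include $\tau$ and all the far terms.

*Choosing the residual.* Let $\mu_i=e^R4^{-i}$. Say that level $i$ is *attained* if some $q\in\mathcal Q$ satisfies
$$\Pr[|h-q|\le\mu_i]\ge\alpha/2-i\delta.$$
Level $0$ is attained, by (3). On the other hand, $\log|h-q|$ is at least $\ell_\tau$ minus the cancellation of $h-q$, and this lower bound has $L^1$ norm at most $2R+B$. By Markov's inequality, level $N$ is not attained. Fix $i<N$ such that level $i$ is attained, by $q$ say, and level $i+1$ is not. Let $\mu=\mu_i$.

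Both $|h|$ and $|h-q|$ are at most $e^R$ with probability at least $\alpha/4$. By Lemma 1 and (1), their coefficients at exponents of norm at most $R'$ are bounded by $e^{\mathrm{poly}(s)}$. The same is then true of $q$. Round its coefficients to multiples of a sufficiently small $e^{-\mathrm{poly}(s)}$, obtaining $\tilde q$. By (1), $|q-\tilde q|\le\mu$ except with probability $\delta/8$. So $\tilde h=h-\tilde q$ satisfies
$$\Pr[|\tilde h|\le2\mu]\ge\alpha/2-i\delta-\delta/8.$$
Given $K$, the exponents and coefficients of $\tilde q$, and the level $i$, take $\mathrm{poly}(s)$ bits to describe.

*Some variable is influential.* Suppose that no $j\in V\setminus K$ is $P$-influential for $\tilde h/\mu$. Starting from $x$, resample these variables one by one, and call the final point $x'$. Each step has the law of a pair $(x,x^{(j)})$. So except with probability $|V|/P\le\delta/8$, every step which starts with $|\tilde h|\le3\mu$ changes $\tilde h$ by at most $\mu/P$. Hence, with probability at least $\alpha/2-i\delta-\delta/4$,
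$$|\tilde h(x')-\tilde h(x)|\le\mu/8\qquad\text{and}\qquad|\tilde h(x')|\le3\mu.$$

The point $x'$ is Gaussian. Except with probability $\delta/8$, the cancellation of $\tilde h$ at $x'$ is at most $8B/\delta$. In that case, if $|\tilde h(x')|\le3\mu$ and $|h_{\rm far}(x')|>\mu/8$, then some far term has absolute value between $\mu/(8s)$ and $3\mu e^{8B/\delta}$. By (1), this has probability $O(sB/(\delta R'))\le\delta/8$.

Since $\tilde q(x')=\tilde q(x)$, we conclude that
$$|h(x)-h_{\rm near}(x')|\le\mu/4$$
with probability at least $\alpha/2-i\delta-\delta/2$. Fix nonzero values of the resampled coordinates for which this bound on the probability persists. Then $h_{\rm near}(x')$, as a function of $x$, belongs to $\mathcal Q$. So level $i+1$ is attained, which is a contradiction. ∎

#### 3.1.4 Detecting It

Influence is defined by pairs of points which differ in one coordinate, and we never see such pairs. We need to detect it from the joint law of $x_j$ and the label. The danger is that $x_j$ raises the label for some values of the other variables and lowers it for others, with no net effect.

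Cauchy averages avoid this. If $t$ has the centered Cauchy law of scale $T$, then for every complex $\zeta$, Poisson's formula gives
$$\mathbb E\log|t-\zeta|=\log\big|\operatorname{Re}\zeta+\mathrm i(|\operatorname{Im}\zeta|+T)\big|\ \ge\ \log\max(|\zeta|,T).\tag{4}$$
Thus $\mathbb E\log|p(t)|\ge\log|p(0)|$ for every polynomial $p$, with a gain whenever $p$ has a small root. We need a version of this inequality for a bounded statistic.

Fix parameters $P\ll\Gamma\ll T\ll L\ll U$, where $P\ge\max(B,2s)$ comes from Lemma 4, and each parameter is a sufficiently large fixed power of the previous one. All are $\mathrm{poly}(s)$. We use the following objects:

- $\psi$ is the odd function whose derivative is $1$ on $[0,T]$, falls linearly to $0$ on $[T,2T]$, and is $0$ afterwards.
- $\Psi(w)=\psi(\log|w|)$, extended continuously to $w=0$. It is bounded by $2T$ and is $e^{2T}$-Lipschitz.
- $\chi$ is the Cauchy law of scale $T$, and $\nu_L$ has density $1/t$ on $[e^{-L-1},e^{-L}]$. Both satisfy the hypothesis of Lemma 1.

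**Lemma 5.** *For a real univariate polynomial $p$ with at most $2s$ terms, let $J(p)=\mathbb E_\chi\Psi(p)-\mathbb E_{\nu_L}\Psi(p)$. Then $J(p)\ge-P^{-2}$. Moreover, $J(p)\ge1/2$ if there are $t,t'$, with absolute values in $[P^{-2},P]$, such that*
$$|p(t)|\le4,\qquad M_p(t)\le e^{2P^3},\qquad|p(t')-p(t)|\ge1/(2P).\tag{5}$$

*Proof.* Suppose first that some nonconstant term of $p$ has absolute value above $e^{-3T}$ at $e^{-L}$. This is incompatible with (5). We have $M_p(u)\ge e^{L/2-3T}$ for $|u|\ge e^{-L/2}$. By Lemma 1, $\Psi(p)$ takes its maximal value except with $\chi$-probability $O(P/L)$. So $J(p)\ge-P^{-2}$.

In the remaining case, $\mathbb E_{\nu_L}\Psi(p)$ is within $2se^{-T}$ of $\Psi(p(0))$. It therefore suffices to compare $\mathbb E_\chi\Psi(p)$ with $\Psi(p(0))$.

*Removing the high degrees.* One of the intervals $(i\Gamma,(i+1)\Gamma]$, $0\le i\le2s$, contains no exponent of $p$. Split $p=p_{\rm lo}+p_{\rm hi}$ at this interval, so that $\deg p_{\rm lo}\le P\Gamma$. If $p_{\rm lo}=0$, then $\Psi(p(0))$ is the minimum of $\Psi$, and the first assertion is immediate. Otherwise we claim that
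$$\mathbb E_\chi\big(\log|p_{\rm lo}|-\log|p|\big)_+=O(P^{-4}).\tag{6}$$

We may assume $p_{\rm hi}\ne0$. The function $\log(M_{p_{\rm hi}}/M_{p_{\rm lo}})$ increases in $\log|u|$ with slope at least $\Gamma$. So outside an event of probability $O(P^{-10})$, its absolute value is at least $2P^{11}$, while the cancellations of $p$ and $p_{\rm lo}$ are at most $P^{11}$. If it is positive, then $|p|\ge|p_{\rm lo}|$. If it is negative, then $|p_{\rm hi}|\le P^{-10}|p_{\rm lo}|$. The integrand of (6) is always at most $\log(2s)$ plus the cancellation of $p$, so its $L^2$ norm is at most $2P$. Applying Cauchy–Schwarz on the exceptional event proves (6).

*The first assertion.* The variance of $\log|u-\zeta|$ under $\chi$ is bounded by an absolute constant. Indeed, after scaling to $T=1$, this is clear for $|\zeta|\le1$, and it follows for $|\zeta|>1$ because $1/u$ is also Cauchy. So $\log|p_{\rm lo}|$ has variance $O(P^2\Gamma^2)$. Let $\lambda$ be its mean. The function $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi'$ is $(1/T)$-Lipschitz. By (6) and Taylor's theorem,
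$$\mathbb E_\chi\Psi(p)\ge\psi(\lambda)-O(P^{-4}).\tag{7}$$
By (4), $\lambda\ge\log|p(0)|$. This proves the first assertion.

*The second assertion.* Assume (5), which gives $\log|p(0)|\le2P^3$.

Suppose that $|p_{\rm hi}|\ge1/(8P)$ at $t$ or at $t'$. Then $M_p(u)\ge e^{\Gamma/2}$ for $|u|\ge eP$, an event of $\chi$-probability at least $1/2$. Also $M_p\ge|p(0)|$ everywhere. By Lemma 1,
$$\mathbb E_\chi\Psi(p)\ge\mathbb E_\chi\Psi(M_p)-P\ge\Psi(p(0))+\tfrac12\big(\Gamma/2-2P^3\big)-P,$$
which suffices.

Otherwise, $|p_{\rm lo}(t)|\le5$ and $|p_{\rm lo}(t')-p_{\rm lo}(t)|\ge1/(4P)$. Then $p_{\rm lo}$ has a root of modulus at most $\sqrt T$. If it did not, $p_{\rm lo}(t')/p_{\rm lo}(t)$ would be a product of at most $P\Gamma$ factors $1+O(P/\sqrt T)$, which is too close to $1$. So (4) gives $\lambda\ge\log|p(0)|+1$.

Next, $\max(|\zeta|,T)\ge|u-\zeta|/2$ for $u\in\{t,t'\}$, and $|p_{\rm lo}|\ge1/(8P)$ at one of these two points. So (4) also gives $\lambda\ge-\log(8P)-P\Gamma\ge-T+1$. The interval from $\log|p(0)|$ to $\lambda$ therefore meets $[-T,T]$ in length at least $1$. Hence $\psi(\lambda)\ge\Psi(p(0))+1$, and (7) completes the proof. ∎

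Our residuals may also contain negative powers of $x_j$. These either have a negligible effect, or reveal themselves when $x_j$ is very small.

**Lemma 6.** *Let $h'$ be a Laurent polynomial with at most $2s$ terms. From Gaussian examples labeled by $h'$, in time $\mathrm{poly}(d)2^{\mathrm{poly}(s)}$, we can compute a list of variables which, with probability at least $1/2$, has size $2^{\mathrm{poly}(s)}$ and contains every $P$-influential variable.*

*Proof.* We use two statistics, $\mathbf 1[|h'|\le3]$ and $\Psi(h')$. We use three test laws: $\nu_{U^3}$, $\nu_L$, and $\chi$ conditioned on $[-L,L]$. Let $j$ be $P$-influential. We claim that drawing $x_j$ from one of the test laws, instead of the Gaussian, changes the mean of one of the statistics by at least $1/(12P)$.

Call a term of $h'$ *negative* if its affine function $\ell=\langle v,z\rangle+c$ has $v_j<0$.

*Case 1: some negative term has $|v_j|\ge\|v\|/U$ and $c\ge-U\|v\|$.* When $x_j\sim\nu_{U^3}$, (1) gives $\ell\ge U^2/2$ except with probability $2/U^2$. By Lemma 1, the event $|h'|\le3$ then has probability $O(P/U^2)$. Under the Gaussian law its probability exceeds $1/P$, so the claim holds.

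*Case 2: there is no such term.* Consider the range $|z_j|\le2L$, and let the other coordinates $x_{-j}$ be Gaussian.

- If a negative term has $c<-U\|v\|$, then by (1), $\ell\le-L$ throughout the range, except with probability $8/U^2$.
- If it has $\|v\|>U|v_j|$, then by (1), $|\ell-v_jz_j|>3L|v_j|$ except with probability $12L/U$. In that event $|\ell|\ge L$ throughout the range, with a constant sign.

Thus, except with probability $O(sL/U)$, the point $x_{-j}$ is of one of two kinds. It is *large* if some negative term has $\ell\ge L$ throughout the range. It is *small* if all negative terms have $\ell\le-L$ throughout the range. The range contains the support of $\nu_L$, and all but $e^{-L}$ of the mass of $\chi$.

Let $D(x_{-j})=\mathbb E_{x_j\sim\chi}\Psi(h')-\mathbb E_{x_j\sim\nu_L}\Psi(h')$, so that $|D|\le4T$. The exceptional points contribute at least $-O(TsL/U)$ to $\mathbb ED$. When $x_j\sim\chi$, Lemma 1 shows that the event that $x_{-j}$ is large and $\Psi(h')$ is not maximal has probability $O(P/L)$. So the large points contribute at least $-O(TP/L)$.

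For a small point, let $p(x_j)$ be the sum of the terms which are not negative. Then $|h'-p|\le2se^{-L}$ throughout the range, and $D\ge J(p)-P^{-3}$.

Now consider the event which defines influence, and let $t,t'$ be the two values of $x_j$. Discarding probability $O(P^{-2})$, we may assume that $|t|,|t'|\in[P^{-2},P]$, that $x_{-j}$ is not exceptional, and, by Lemma 1, that $M_{h'}(x)\le e^{P^3}$. The last condition forces $x_{-j}$ to be small, and then (5) holds. So $x_{-j}$ is small with $J(p)\ge1/2$ with probability at least $1/(2P)$. By Lemma 5,
$$\mathbb ED\ge1/(4P)-O(P^{-2})\ge1/(5P).$$
Conditioning $\chi$ on $[-L,L]$ changes this by $O(T^2/L)$. So the means under two of the test laws differ by at least $1/(6P)$, and the claim follows.

*Forming the list.* Each test law has a density $\omega\le2^{\mathrm{poly}(s)}$ with respect to the Gaussian. The change in the mean of a statistic $Z$ equals $\mathbb E[Z\cdot(\omega(x_j)-1)]$. By Hoeffding's inequality, $2^{\mathrm{poly}(s)}\log(2d)$ examples suffice to estimate all $6d$ of these numbers to within $1/(48P)$. We list $j$ if one of its estimates is at least $1/(16P)$ in absolute value.

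Every influential variable is listed, and every listed variable has a true change of at least $1/(24P)$. The functions $\omega(x_j)-1$ are orthogonal for different $j$, and $|Z|\le2T$. So Bessel's inequality bounds the size of the list by $2^{\mathrm{poly}(s)}$. ∎

Figure 1 collects the steps.

> **One trial.** Start with $A=\emptyset$, and repeat:
>
> 1. Interpolate $|A|$ fresh examples by a polynomial $p$ with exponents in $A$. Let $g=f-p$.
> 2. If $g$ vanishes on a fresh example, **return** $p$. Otherwise, if $|A|=s$, abort.
> 3. Compute $\gamma$ and $b$ as in Lemma 3. Let $h=g/(\gamma x^b)$ and $K=\emptyset$.
> 4. Guess a number of rounds, at most $sR'^2$. In each round, guess $(\tilde q,\mu)$ as in Lemma 4, compute the list of Lemma 6 for $(h-\tilde q)/\mu$, and add a random member of it to $K$.
> 5. Guess an integer vector $v$ supported on $K$, with $\|v\|\le R$. Add $b+v$ to $A$.
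>
> The trial also aborts if a list is empty or too long, or if $b+v$ is not a new nonnegative exponent of degree at most $\Delta$.

*Figure 1: The learner repeats this trial until one returns. The labels of each residual are computed from the labels of $f$.*

**Remark 1 (Why a second residual is needed).** Because of cancellation, $h$ can be very close to a function of a few variables, although its terms involve others. Testing $h$ alone could miss those variables. Lemma 4 subtracts what the known variables explain until a new one becomes visible. The residual never has more than $2s$ terms, so the parameters do not deteriorate from round to round.

**Remark 2 (The role of Gaussian tails).** Lemma 6 relies on examples in which one coordinate is as large as $\mathrm{poly}(s)$. The argument therefore does not cover the uniform distribution on a cube.

### 3.2 Analysis

**Theorem 1.** *Let $f$ be any real polynomial in $d$ variables, with at most $s$ terms and degree at most $\Delta$. Given examples $(x,f(x))$ with $x\sim N(0,I_d)$, the algorithm of Figure 1 satisfies the following.*

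1. *Almost surely, any polynomial that it returns equals $f$.*
2. *For every $\varepsilon\in(0,1/2)$, with probability at least $1-\varepsilon$, it returns after at most $(d\Delta)^{C}\,2^{s^C}\log(1/\varepsilon)$ examples and operations, where $C$ is an absolute constant.*

*Proof.* Item 1 holds because a nonzero polynomial vanishes at a Gaussian point with probability zero.

For item 2, note that a trial takes time $\mathrm{poly}(d,\Delta)2^{\mathrm{poly}(s)}$, whatever its guesses. Suppose that $A$ is a proper subset of the exponents of $f$. By Lemmas 2 and 3, with probability $1/\mathrm{poly}(s)$, condition (3) holds for a term $\tau$ with exponent $a-b$, where $a\notin A$ is an exponent of $f$.

As long as $K\subseteq V$ misses a variable of $\tau$, Lemmas 4 and 6 show that a round of Step 4 adds an element of $V\setminus K$ with probability $2^{-\mathrm{poly}(s)}$. At most $|V|\le sR'^2$ such rounds are needed. So with probability $2^{-\mathrm{poly}(s)}$, Step 4 ends with all the variables of $\tau$ in $K$, and Step 5 guesses $v=a-b$.

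After at most $s$ successful iterations, $A$ is the set of exponents of $f$, and interpolation gives $p=f$. Hence a trial returns with probability $2^{-\mathrm{poly}(s)}$. Repeating independent trials proves the claim. ∎

## 4 The Dependence on the Sparsity

We now ask whether the factor $2^{\mathrm{poly}(s)}$ can be avoided. A *statistical query* algorithm with tolerance $\theta$ [8] adaptively submits Borel functions $q:\mathbb R^d\times\mathbb R\to[-1,1]$. For each, it receives $\mathbb E\,q(x,f(x))$ up to an adversarial error of $\theta$.

Exact real labels are a known obstacle to lower bounds in this model [4, 16]. Distinct polynomials almost never agree, so a single query can test whether the target lies in any given finite family. Every finite family can therefore be learned by binary search. We get around this by giving the target a small random constant term. The other ingredient is a periodic function of a linear form, a familiar source of hardness [14, 15].

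**Theorem 2.** *Let $d$ be sufficiently large, let $2\le k\le\sqrt d$, and put $N=\binom dk$. There is a family of polynomials $f$, with $\mathbb Ef^2\le2$, degree at most $\Delta=O(k^2\log d)$ and at most $(\Delta+1)^k$ terms, for which the following holds. Take any statistical query algorithm which makes at most $N^{1/8}$ queries of tolerance $N^{-1/8}$. For some $f$ in the family and some valid answers, its hypothesis $\hat f$ satisfies $\mathbb E(\hat f-f)^2\ge1/10$ with probability $1-O(N^{-1/8})$.*

*Proof.* Note that $N\ge d^{k/2}$, so $4^k=N^{o(1)}$. Put
$$\omega=\sqrt{2\log N},\qquad W=\sqrt{2k\log N},\qquad\eta=N^{-1/2},\qquad\Delta=\lceil Ck\log N\rceil.$$
Let $p(u)$ be the Taylor polynomial of degree $\Delta$ of $\cos\omega u$ at zero. For a set $S$ of $k$ variables and $c\in[0,\eta]$, let
$$f_{S,c}(x)=p(u)+c,\qquad\text{where } u=\textstyle\sum_{j\in S}x_j.$$
The Taylor remainder is at most $|\omega u|^{\Delta+1}/(\Delta+1)!$. Its Gaussian $L^2$ norm is $o(1)$, so $\mathbb Ef_{S,c}^2\le2$. On $[-W,W]$, both the remainder and its derivative are at most $N^{-3}$. Also $\Pr[|u|\ge W]\le2/N$.

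Let the *null law* be that of $(x,\cos\vartheta)$, where $\vartheta$ is uniform on $[0,2\pi]$ and independent of $x$.

*Proper subsets carry almost no information.* We claim that for $I\subsetneq S$, the law of $(x_I,f_{S,c}(x))$ is within $O(N^{-1/4})$ in total variation of the law of $(x_I,\cos\vartheta)$.

Let $\mathcal G=\{u:|u|<W,\ |\sin\omega u|>\eta\}$. For $u\in\mathcal G$, there is a unique $\phi(u)$ in the same half-period of the cosine such that $\cos\omega\phi(u)=p(u)$. The remainder bounds give $\phi(u)=u+O(N^{-2})$ and $\phi'(u)=1+O(N^{-2})$. In particular, $\phi$ is injective on $\mathcal G$.

Conditionally on $x_I$, the variable $u$ is Gaussian with variance at least one. So its conditional density $\varrho$ satisfies
$$\int_{\mathcal G}\big|\varrho(u)-\varrho(\phi(u))\phi'(u)\big|\,du=O(N^{-2}).$$
By a change of variables, the conditional laws of $p(u)$ and of $\cos\omega u$ are within $\Pr[u\notin\mathcal G\mid x_I]+O(N^{-2})$ in total variation.

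The conditional law of $\omega u$ modulo $2\pi$ has $m$-th Fourier coefficient at most $N^{-m^2}$ in absolute value, so it is within $O(1/N)$ of uniform. This also shows that $\Pr[u\notin\mathcal G]=O(\eta)$. Finally, shifting $\cos\vartheta$ by $c\le\eta$ changes its law by $O(\sqrt\eta)$. The claim follows.

*One query.* Fix a query $q$. For each $y$, take the Hoeffding decomposition $q(x,y)=\sum_Iq_I(x_I,y)$ with respect to the Gaussian product measure. It satisfies $|q_I|\le2^{|I|}$ and $\sum_I\mathbb E_x\,q_I(x_I,y)^2\le1$, and each $q_I$ has mean zero in every variable of $I$. Since the label depends only on $x_S$,
$$\mathbb E\,q(x,f_{S,c}(x))=\sum_{I\subseteq S}\mathbb E\,q_I(x_I,f_{S,c}(x)).$$
By the claim, the terms with $I\ne S$ add up to the null mean of $q$, with error $O(3^kN^{-1/4})\le N^{-1/8}/2$.

For the last term, choose $S$ and $c$ uniformly at random. Given $x$ with $|u|<W$, the label lies in $[-2,3]$ and has density at most $1/\eta$. Therefore
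$$\mathbb E_{S,c}\Big(\mathbb E_x\,q_S(x_S,f_{S,c}(x))\Big)^2\le\frac1{\eta N}\int_{-2}^3\sum_{|S|=k}\mathbb E_x\,q_S(x_S,y)^2\,dy+\frac{2\cdot4^k}N=O(N^{-1/2}).$$
By Markov's inequality, the null mean is a valid answer to $q$, except with probability $O(N^{-1/4})$ over $(S,c)$.

*The whole algorithm.* Fix its random choices, and run it with the null means as answers. This determines its queries and its hypothesis $\hat f$. Append the query $\min\{1,(\hat f(x)-y)^2\}$. An interval of length one contains $\cos\vartheta$ with probability at most $1/2$, so this query has null mean at least $1/8$.

By a union bound, all the null answers are valid with probability $1-O(N^{-1/8})$ over $(S,c)$. In that event $\mathbb E(\hat f-f_{S,c})^2\ge1/8-N^{-1/8}\ge1/10$. Averaging over the random choices of the algorithm completes the proof. ∎

Define the *complexity* of a statistical query algorithm as the larger of its number of queries and its inverse tolerance.

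**Corollary 1.** *Consider statistical query algorithms which learn $s$-sparse polynomials with $\mathbb Ef^2\le2$ from exact Gaussian examples, to squared error below $1/10$, with probability at least $1/2$.*

1. *If the complexity is at most $(d\Delta)^aG(s)$ for a constant $a$, then $G(s)\ge2^{s^{\Omega(1)}}$.*
2. *Even for $s\le d$ and $\Delta\le\log^3d$, the complexity is at least $d^{\Omega(\log d/\log\log d)}$.*

*Proof.* For item 1, take $k=\lceil8a\rceil+16$. The family has degree $O(\log d)$ and $O(\log d)^k$ terms, and $N^{1/8}=\Omega(d^{a+2})$. Given a large $s$, choose $d=\exp(\Theta(s^{1/k}))$ so that the family is $s$-sparse. Theorem 2 then forces $G(s)\ge d$. For item 2, take $k=\lfloor\log d/(4\log\log d)\rfloor$. ∎

We emphasize that Theorem 2 concerns statistical query algorithms only. Our own algorithm reads individual examples when it interpolates, so the two theorems are not in the same model. We do not prove that every algorithm needs a factor $2^{s^{\Omega(1)}}$.

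## 5 Relation to Other Methods

We conclude by comparing our results with the closest earlier work.

- **Correlation methods.** The algorithm of Andoni et al. [1] also grows a basis. It is polynomial in $s$, tolerates additive noise, and covers uniform inputs, but it is not polynomial in $\Delta$. Theorem 1 exchanges the roles of the degree and the sparsity, and Corollary 1 shows that statistical queries cannot be polynomial in both. The recent tester of Bao et al. [2] addresses the sparsity of low-degree multilinear polynomials.

- **Few relevant directions.** Chen and Meka [6] learn polynomials of a few linear forms, with a dependence on the degree which is again not polynomial. A single monomial may involve all $d$ variables, so our targets need not have few relevant directions. Low-dimensional structure appears only after taking logarithms. The use of a spectral step followed by a search in Lemma 3 follows work on max-affine regression [7] and on ReLU networks [5].

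- **Boolean inputs.** Kocaoglu et al. [9] recover sparse polynomials on $\{-1,1\}^d$ in time $\mathrm{poly}(d,2^s)$, under a unique sign condition on the coefficients. There, every term has constant magnitude. Here the magnitudes vary exponentially, and we need no condition on the coefficients.

- **Chosen points.** With evaluation queries, polynomial time in all three parameters is classical [3]. Corollary 1 separates such queries from statistical queries on Gaussian examples, even when the labels are exact.
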